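# Laplacian Eigenmaps Down to the Percolation Threshold: Homogenization without Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levin and Lyzinski asked how the quality of a Laplacian eigenmaps embedding depends on the number of noisy similarities measured. We study the sparsest regime, in which each point has a bounded expected number $c$ of observed neighbors and the Laplacian does not concentrate. We prove that the bottom of its spectrum nevertheless has a deterministic limit for every $c>1$. No manifold, cluster or low-rank structure is assumed. When the degrees of the kernel matrix vary slowly, the limit is explicit: each similarity is multiplied by $(1-q)(1+q-2/c)$, where $q$ is the extinction probability of a Poisson($c$) branching process. Correcting for this factor recovers the clean embedding on the giant component with vanishing error, even though the eigengap tends to zero. When the degrees are asymptotically equal, the optimal risk is exactly $q$.

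## I. Introduction and Motivation

Laplacian eigenmaps [2] embeds $n$ objects using all of their pairwise similarities, and measuring these is often the main expense. Levin and Lyzinski [1] proposed measuring a random fraction of them, approximately. They proved that a regularized embedding is stable under this change.

### A. Problem Description

Their work leaves three questions.

1. How few measurements suffice, and what is the best accuracy at a given budget?
2. Can one recover the clean embedding, rather than its regularized counterpart? This is raised in [1, Sec. V-A].
3. What happens when the eigengap tends to zero? On a manifold, a kernel of bandwidth $h$ has a gap of order $h^2$.

At bounded observed degree, the noise in the Laplacian has norm at least of constant order. It dwarfs the gap, so perturbation theory gives nothing. We show that this noise averages out into an effective conductivity, which can be computed exactly and then removed.

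### B. Our Model

We use the model of [1]. The kernel matrix $\mathscr K\in[0,1]^{n\times n}$ is fixed, symmetric and hollow, and we assume that its graph is connected. Independently for $i<j$, we observe
$$Y_{ij}=Y_{ji}=\begin{cases}K_{ij}&\text{with probability }p,\\0&\text{otherwise,}\end{cases}\tag{1}$$
where $K_{ij}\in[0,1]$ has mean $\mathscr K_{ij}$ and an otherwise arbitrary law.

We round the data at random, setting $A_{ij}=A_{ji}=1$ with probability $Y_{ij}$ and $0$ otherwise. Whatever the noise law, $A$ is a graph with independent edges and mean $Q=p\mathscr K$. Its expected degrees are $c_i=\sum_jQ_{ij}$.

For $c>0$, let $q(c)$ be the least positive root of $q=e^{-c(1-q)}$, and put
$$\sigma(c)=(1-q(c))\Big(1+q(c)-\frac2c\Big).\tag{2}$$
This function is smooth on $(1,\infty)$. It is positive there because $c=-\log q/(1-q)>2/(1+q)$.

### C. Laplacian Eigenmaps

For a weight matrix $W$, let $D_W$ be its degree matrix and let $L_W=D_W-W$. A pencil $(L,M)$ has eigenpairs $L\varphi_k=\lambda_kM\varphi_k$, where $0=\lambda_0\le\lambda_1\le\cdots$. We take the $\varphi_k$ to be $M$-orthonormal, with $\varphi_0$ constant. The embedding is $\Phi=[\varphi_1,\dots,\varphi_d]$. The *clean embedding* is that of $(L_Q,D_Q)$, and it depends on $p$ only through its scale.

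Fix an accuracy $0<\delta\le1/\log n$ and set $s=\lceil\delta^{-3}\rceil$. The *corrected embedding* is computed as follows.

1. Let $\mathcal G$ be the union of the components of $A$ with at least $s$ vertices.
2. From each $i\in\mathcal G$, run breadth-first search until $s$ vertices have been processed. Let $\hat c_i$ be the mean number of new vertices found per processed vertex.
3. Embed $\mathcal G$ using $(L_{\hat W},\hat M)$, where $\hat M$ is diagonal and
$$\hat W_{ij}=\frac{A_{ij}}2\Big(\frac1{\sigma(\hat c_i)}+\frac1{\sigma(\hat c_j)}\Big),\qquad\hat M_i=\frac{\deg_i}{1-q(\hat c_i)^2}.\tag{3}$$

If some $\hat c_i\le1$, the output is arbitrary.

### D. Notation

We write $X[v]=v^\top Xv$ and $P=D_Q^{-1}Q$. We write $i\sim j$ if $Q_{ij}>0$. For such a pair $e=ij$, the vector $b_e$ is defined by $b_e^\top v=v_i-v_j$. The degrees of $A$ are $\deg_i$, and their maximum is $\Delta$.

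For a vertex set $U$, put $Q_i(U)=\sum_{j\in U}Q_{ij}$, and define $P_i(U)$ likewise. We let $L_{W,U}$ be the Laplacian of the subgraph induced on $U$, and $\|v\|_U$ the Euclidean norm on $U$. Vectors are restricted to $\mathcal G$ when the context requires it.

Constants in $C$, $O(\cdot)$ and $\lesssim$ depend only on the fixed bounds and functions in each statement. "With high probability" (w.h.p.) means with probability $1-O(n^{-2})$. Finally, $\eta=\delta^B$ and $\epsilon=\delta^{15}$, where $B$ is a large absolute constant.

### E. Roadmap

Section II reviews earlier work. Section III states the results, Section IV gives examples, and Section V discusses limitations. The main proofs are in the Appendix.

## II. Related Work

### A. Manifold Learning

Spectral convergence on manifolds is known for fully observed neighborhood graphs of at least logarithmic degree [3], [4]. We borrow from [5] the device of comparing two spectra through maps in both directions.

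The closest bounded-degree result is that of Armstrong and Venkatraman [6]. They obtain optimal rates down to the percolation threshold for a homogeneous Poisson cloud in a Euclidean domain. Their method uses stationarity, and their effective coefficient is implicit. Our rates are weaker, but we need no underlying space, and our coefficient is explicit. The latter is what makes the correction (3) possible.

### B. Matrix Completion and Sparsification

Embedding on a query budget is studied in [7]. Sampling by effective resistance preserves the spectrum with $O(n\log n)$ edges [8], and uniform sampling of that many edges suffices for well-clustered graphs [9]. Sparsifiers of linear size exist [10], but their construction reads the whole matrix.

At bounded degree, non-backtracking methods find eigenvectors correlated with those of a mean matrix of low effective rank [11]. Here the effective rank may be polynomial in $n$, and the eigenvalues of interest may be polynomially close together.

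### C. Matrix Concentration and Percolation

The bounds in [1], [12], [13] compare a Laplacian with the Laplacian of the mean, after regularization if necessary. In our regime the two have different low eigenvalues. The difference is a percolation effect. Tree calculations [14], [15] predict that mean-field conductivity vanishes cubically at the threshold. Gu, Hutchcroft and Li [16] proved this, up to constants, on high-dimensional lattices. In agreement, $\sigma(c)\sim\frac43(c-1)^3$ as $c\downarrow1$.

Our proof uses sprinkling [17], sampling by resistance bounds [8], [18], the massive corrector of homogenization theory [19], and two matrix concentration inequalities [20], [21]. The main new steps are an extension inequality that needs no geometry (Lemma 1) and the identification of the effective Laplacian on an arbitrary host graph (Lemma 6).

## III. Main Results

We use two conditions.

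- **(C1)** $c_-\le c_i\le c_+$ for positive constants $c_\pm$, and $\max Q_{ij}\le\eta^2$.
- **(C2)** $|c_i-c_j|\le\eta$ whenever $i\sim j$.

For $\delta=1/\log n$ and a suitable $p$, (C1) holds whenever the degrees of $\mathscr K$ are comparable and at least polylogarithmic. Condition (C2) says that similar objects have similar degrees.

Let $\mu\ge0$ be the least number such that
$$(b_e^\top Pv)^2\le2\eta\,\big(L_Q[v]+\mu\|v\|^2\big)\quad\text{for all }v\text{ and all }e=ij\text{ with }i\sim j.\tag{4}$$
By Cauchy–Schwarz, we always have $\mu\le\max P_{ij}/\eta\le\eta/c_-$. Often $\mu=0$, as Remark 1 explains.

Consider a pencil $(L,M)$ on $\mathcal G$ with eigenvalues $\hat\lambda_k$ and embedding $\hat\Phi$, where $\hat\lambda_k=\infty$ for $k\ge|\mathcal G|$. We say that it **tracks** a pencil on $[n]$, with eigenvalues $\lambda_k$ and embedding $\Phi$, if
$$|\hat\lambda_k-\lambda_k|\le C\delta(\lambda_k+\mu)\quad\text{whenever }\min(\lambda_k,\hat\lambda_k)\le2\eta,\tag{5}$$
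and
$$\frac1d\min_O\|M^{1/2}(\hat\Phi O-\Phi)\|_F^2\le\frac{C\delta}{\gamma_d^2}\quad\text{whenever }\lambda_d\le\eta.\tag{6}$$
Here $O$ ranges over orthogonal matrices, and
$$\gamma_d=\min\Big\{1,\frac{\lambda_{d+1}-\lambda_d}{\lambda_d+\mu}\Big\}$$
is the *relative* eigengap. Both bounds are uniform in $k$ and $d$. In particular, (5) excludes spurious small eigenvalues.

**Theorem 1.** *Under model (1), assume (C1) and (C2) with $c_->1$. Then w.h.p. the corrected pencil (3) tracks the clean pencil $(L_Q,D_Q)$.*

*Proof.* Take $w=1/\sigma$ and $\nu=1/(1-q^2)$ in Theorem 3 below. Its limit pencil is the clean one, up to factors $1+O(\eta)$. By Lemma 4, its random pencil is (3), up to factors $1+O(\delta)$. Theorem 3 is proved by checking the hypotheses of Lemma 7, and these are unaffected by such factors. ∎

**Remark 1.** Let $R_{ij}$ denote effective resistance in $Q$. Since $P^\top b_e=b_e-L_QD_Q^{-1}b_e$,
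$$\sup_v\frac{(b_e^\top Pv)^2}{L_Q[v]}=R_{ij}-\frac1{c_i}-\frac1{c_j}+\frac{2Q_{ij}}{c_ic_j}.$$
Thus $\mu=0$ for large $n$ if $R_{ij}\le1/c_i+1/c_j+\eta$ for all $i\sim j$. This is the degeneracy of resistances studied in [22]. By Foster's identity $\sum_eQ_eR_e=n-1$, it holds on average in every graph. When $\mu=0$ and $c_->1$, Lemma 1 shows that $\mathcal G$ is w.h.p. a single giant component.

Theorem 1 discards the points outside $\mathcal G$. When the degrees are asymptotically equal, no method can place them. Define the risk of $Z\in\mathbb R^{n\times d}$ against the clean embedding by
$$\mathcal R(Z)=\frac1d\min_O\|D_Q^{1/2}(ZO-\Phi)\|_F^2,$$
so that $\mathcal R(0)=1$. Call an estimator *equivariant* if relabeling its input relabels its output, in distribution. Such an estimator may know $\mathscr K$ up to relabeling.

**Theorem 2.** *Assume (C1) and (C2), and suppose $\max_i|c_i-c|\to0$ for a constant $c>0$. Fix $d$, and suppose the clean pencil has $\lambda_d\le\eta$ and $\gamma_d\gtrsim1$.*

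1. *If $c>1$, then for every noise law the corrected embedding, extended by zero off $\mathcal G$, has risk $q(c)+o_{\mathbb P}(1)$.*
2. *Under Bernoulli noise, every equivariant estimator has risk at least $q(c)-o_{\mathbb P}(1)$.*

For each such kernel, the minimax risk over the noise laws of (1) is therefore $q(c)$. No recovery is possible for $c\le1$.

The main tool is the following homogenization theorem. For a function $f$ and a pair $e=ij$, write $f_e=(f(c_i)+f(c_j))/2$.

**Theorem 3.** *Assume (C1) and (C2) with $c_->1$. Let $w$ and $\nu$ be fixed positive Lipschitz functions on $[c_-,c_+]$. Put $W_e=w_eA_e$ and $M_i=\nu(c_i)\deg_i$. Then w.h.p. $(L_W,M)$, restricted to $\mathcal G$, tracks $(L_*,M_*)$, where*
$$L_*=\sum_eQ_ew_e\sigma_e\,b_eb_e^\top,\qquad M_*=\operatorname{diag}\big(\nu(c_i)\,c_i\,(1-q(c_i)^2)\big).$$

**Remark 2.** The case $w=\nu=1$ is ordinary Laplacian eigenmaps on $\mathcal G$. If the $c_i$ are equal, it already recovers the clean embedding up to scale. Otherwise Theorem 3 identifies its bias.

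A deterministic limit exists even without (C2). The next result also covers the unrounded matrix $Y$, provided its nonzero entries are bounded away from zero.

**Theorem 4.** *Let $W$ be symmetric and hollow, with independent entries in $\{0\}\cup[w_-,w_+]$ for constants $w_\pm>0$. Let $A$ be its support and $Q=\mathbb EA$. Assume (C1) with $c_->1$, and put $\bar S=\mathbb E\big[\epsilon L_W(L_W+\epsilon I)^{-1}\big]$. Then w.h.p. $(L_W,D_W)$, restricted to $\mathcal G$, tracks*
$$\Big(P^\top\bar SP+\epsilon L_Q,\ \operatorname{diag}\mathbb E\big[(D_W)_{ii}1_{i\in\mathcal G}\big]\Big).$$

## IV. Examples

### A. Regular Graphs

Let $\mathscr K$ be the adjacency matrix of *any* connected $D$-regular graph with $D\ge c\eta^{-2}$. Let $p=c/D$ with $c>1$. By Theorem 3, the normalized Laplacian eigenvalues of $\mathcal G$ and of the host graph satisfy
$$\hat\lambda_k=\Big(1-\frac2{c(1+q(c))}\Big)\lambda_k+O\Big(\delta\lambda_k+\frac{\delta}{\eta D}\Big)\qquad\text{for all }\lambda_k\le\eta.\tag{7}$$
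The multiplier does not depend on the host. It equals the speed of random walk on the infinite Poisson Galton–Watson tree, computed in [23]. If the host is edge-transitive, Foster's identity gives $\mu=0$, and the last error term disappears.

For $\delta=1/\log n$, both ends of this spectral window are sharp up to logarithmic factors.

- *Lower end.* Join $\ell\to\infty$ copies of the clique on $D-1$ vertices in a ring, using perfect matchings. A constant fraction of the matchings goes entirely unobserved. Hence $\hat\lambda_k=0$ for some $k\asymp\ell$, while $\lambda_k\asymp1/D$.
- *Upper end.* The complete graph has no small nonzero eigenvalue. Its percolated giant contains bare paths of length of order $\log n$ [24], and so has nonzero eigenvalues of size $O(\log^{-2}n)$.

### B. Manifolds

Let $x_1,\dots,x_n$ be i.i.d. with positive Lipschitz density $\rho$ on a closed, connected, $m$-dimensional Riemannian manifold. For $i\ne j$, let $\mathscr K_{ij}=\psi(\operatorname{dist}(x_i,x_j)/h)$. Here $\psi$ is nonincreasing, takes values in $[0,1]$, vanishes beyond $1$, and has $\psi(1/2)>0$. Put $n_h=nh^m$, fix $\xi>0$, and let
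$$p=\frac{\xi}{n_h\int_{\mathbb R^m}\psi(|z|)\,dz}.$$

**Proposition 1.** *If $h+\sqrt{(\log n)/n_h}\le\eta^2$, then w.h.p. $c_i=\xi\rho(x_i)+O(\eta^2)$ for all $i$, conditions (C1) and (C2) hold, $\mu=0$, and $\lambda_k=O_k(h^2)$.*

*Proof.* Normal coordinates and Bernstein's inequality give the estimate for $c_i$, and hence (C1) and (C2). Testing against $k+1$ Lipschitz functions with disjoint supports gives $\lambda_k=O_k(h^2)$.

Cover the manifold by the balls of radius $h/8$ around a maximal $h/8$-separated set. W.h.p. each contains $\asymp n_h$ sample points. Distinct points in the same ball, or in intersecting balls, have $Q_{kl}\gtrsim1/n_h$. In particular, the clean graph is connected. Moreover, the variance of $v$ within a ball is $O(L_Q[v]/n_h)$, as is the squared difference of its means over two intersecting balls.

If $i\sim j$, rows $i$ and $j$ of $P$ have entries $O(1/n_h)$. They are supported in the $O(1)$ balls meeting the $2h$-ball around $x_i$, and these balls have a connected intersection graph. So $(b_e^\top Pv)^2\lesssim L_Q[v]/n_h$, which gives $\mu=0$. ∎

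The corrected embedding is thus consistent as soon as $\xi\min\rho>1$ and the relative gap is bounded below. The error is polynomially small in $n$ when $h=n^{-a}$ with $0<a<1/m$. In this setting the bound of [1] is nontrivial only if the regularizer outweighs the data.

## V. Discussion

### A. Adaptive Techniques

The correction (3) adapts the weights but not the choice of pairs. Theorem 2 gives an exact benchmark for methods that choose pairs adaptively.

### B. Other Error Models

Rounding loses nothing under Bernoulli noise, but it may discard information under milder noise. Our proofs use independence throughout.

### C. Graph Construction

Without (C2), Theorem 4 identifies the limit, but we do not know how to convert it into the clean embedding. The exponent $B$ is large and has not been optimized. The results are asymptotic, and we report no experiments.

## Appendix: Homogenization of the Sampled Laplacian

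We assume (C1) throughout and take $n$ large. The symbol $\varrho$ denotes a deterministic quantity bounded by $C\eta^a\delta^{-b}$, where $a>0$ and $b\ge0$ are absolute and do not depend on $B$. We choose $B\ge47$ last, so that each of the finitely many such quantities is at most $\epsilon^2$. Recall that $\log n\le1/\delta$.

Put $N=L_Q+\mu I\preceq CI$. Jensen's inequality gives the first bound below. The others follow from it, (4) and $Q_{ij}\le\eta$:
$$\|v-Pv\|^2\lesssim L_Q[v],\qquad N[Pv]\lesssim N[v],\qquad(b_e^\top v)^2\lesssim N[v],\tag{8}$$
$$\sum_jQ_{ij}\big(v_j-(Pv)_i\big)^2\lesssim\eta N[v].\tag{9}$$

**Matrix Chernoff.** Let $X_k$ be independent $n\times n$ matrices with $0\preceq X_k\preceq N_0$, where $N_0$ is deterministic. For an integer $\ell\ge1$, with probability at least $1-2ne^{-\ell/10}$,
$$\tfrac12\sum\mathbb EX_k-\ell N_0\preceq\sum X_k\preceq\tfrac32\sum\mathbb EX_k+\ell N_0.\tag{10}$$
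This follows from [20, Thm. 1.1] by adjoining $\ell$ copies of $N_0$ and normalizing by the total mean. Unless stated otherwise, we use $\ell\asymp\log n$.

Let $\Theta\ge1$ be least such that $L_A\preceq\Theta N$. Testing on coordinate vectors gives $\Delta\lesssim\Theta$. By (8) and (10), $\mathbb P(\Theta>C\ell)\le2ne^{-\ell/10}$ for every $\ell$. Hence $\Theta\lesssim1/\delta$ w.h.p., and also in $L^k$ for $k=O(\log n)$.

**Matrix Efron–Stein** [21, Thm. 4.2]. Let $X$ be a bounded symmetric matrix function of independent variables, and let $X^{(e)}$ be obtained by resampling variable $e$. Put $V=\frac12\sum_e\mathbb E'(X-X^{(e)})^2$, where $\mathbb E'$ averages over the resampling. Then, in Schatten norms and for integers $k\ge1$,
$$\mathbb E\|X-\mathbb EX\|_{2k}^{2k}\le(4k-2)^k\,\mathbb E\|V\|_k^k.$$
Taking $k=\lceil\log n\rceil$ and applying Markov's inequality gives
$$\|V\|\le\varrho\,\Theta^4\ \text{a.s.}\quad\Longrightarrow\quad\|X-\mathbb EX\|\le\varrho\ \text{w.h.p.}\tag{11}$$

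We first show that a function of small energy on $\mathcal G$ extends to a function of small energy on the clean graph.

**Lemma 1.** *Let $c_->1$. W.h.p. there is a linear extension $u\mapsto\tilde u$ from $\mathcal G$ to $[n]$, constant on each component of $A$ outside $\mathcal G$, such that*
$$N[\tilde u]\lesssim\delta^{-13}\big(L_{A,\mathcal G}[u]+\mu\|u\|^2\big).$$
*Moreover, $\mathbb P(i\in\mathcal G)\gtrsim1$ for every $i$.*

*Proof.* Fix $t\in(0,1)$ with $c':=(1-t)^4c_->1$. Write $A$ as the union of independent graphs $A'$ and $A''$, with edge probabilities $(1-t)Q_e$ and $tQ_e/(1-(1-t)Q_e)\ge tQ_e$. Let $\mathcal C\subset\mathcal G$ be the union of the components of $A'$ with at least $s$ vertices.

*Step 1: $\mathcal C$ contains an i.i.d. vertex set.* Put each vertex in $V_1$ independently with probability $1-t$. W.h.p. $Q_k(V_1)\ge(1-t)^2c_k$ for all $k$, and we condition on such a $V_1$. Let $\mathcal C_1\subset\mathcal C$ be the union of the components of size at least $s$ in the subgraph of $A'$ on $V_1$.

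Fix $i$, and draw $j_1,\dots,j_s$ independently from row $i$ of $P$. Explore $A'$ from each in turn, using only undiscovered vertices of $V_1$, and stop each exploration at $s$ vertices. At most $s^2$ vertices are ever discovered. So each starting point is available with probability at least $(1-t)^3$.

Given the past, each offspring count is a sum of independent Bernoulli variables with mean at least $c'$. Its generating function at $q(c')$ is therefore at most $q(c')$. Thus $q(c')$ raised to the number of active vertices is a supermartingale, and an exploration reaches size $s$ with probability at least $1-q(c')$. The same argument in $A$ gives $\mathbb P(i\in\mathcal G)\gtrsim1$.

Let $4\alpha=(1-t)^3(1-q(c'))$. By the Chernoff bound, fewer than $2\alpha s$ of the draws lie in $\mathcal C_1$ with probability at most $e^{-\alpha s/2}$. Given any graph with $P_i(\mathcal C_1)<\alpha$, that event has probability at least $1/2$, by Markov's inequality. Hence $\mathbb P(P_i(\mathcal C_1)<\alpha)\le2e^{-\alpha s/2}$, and w.h.p.
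$$P_i(\mathcal C)\ge P_i(\mathcal C_1)\ge\alpha\quad\text{for all }i.\tag{12}$$

Given $V_1$ and the graph on it, the vertices outside $V_1$ attach to $\mathcal C_1$ independently. Under (12), each does so with probability at least $1-e^{-\alpha}$. Thin the attachments to exactly this probability, using fresh coins instead if (12) fails. This produces an i.i.d. set $U$ of constant density, with $U\subset\mathcal C$ w.h.p. Write $U=U_1\cup U_2$, where $U_1$ and $U_2$ are independent i.i.d. sets of constant density. W.h.p. $Q_j(U_1)\gtrsim1$ for all $j$.

*Step 2: extension from $\mathcal C$ in the clean graph.* Put $\mathcal F(x)=L_{Q,\mathcal C}[x]+\varrho N[x]$. We claim that w.h.p. every $x\in\mathbb R^n$ admits a $y$ with
$$L_Q[y]+\|x-y\|_{\mathcal C}^2\lesssim\mathcal F(x).\tag{13}$$

Set $a_j=\sum_{i\in U_1}Q_{ij}x_i/Q_j(U_1)$ and $a'=Pa$. By Jensen's inequality, $\|a-x\|^2\lesssim L_Q[x]$ and $\|a-x\|_{\mathcal C}^2\lesssim\mathcal F(x)$. In particular, $N[a]\lesssim N[x]$.

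The value $a_j$ minimizes $\sum_{i\in U_1}Q_{ij}(x_i-a_j)^2$. This quadratic form in $x$ is therefore at most $C\eta N[x]$, by (9). Apply (10) to the choice of $U_2$, given $U_1$, and then replace $a_j$ by $x_j$:
$$\Sigma_1:=\sum_{j\in[n]}\sum_{i\in U_1}Q_{ij}(x_i-a_j)^2\lesssim\sum_{j\in U_2}\sum_{i\in U_1}Q_{ij}(x_i-a_j)^2+\varrho N[x]\lesssim\mathcal F(x).$$
Next apply (10) to the choice of $U_1$ and the deterministic forms in (9). Evaluate at $a$, and replace the minimizer $a'_i$ by $x_i$:
$$\Sigma_2:=\sum_{i,j}Q_{ij}(a'_i-a_j)^2\lesssim\sum_{i\in U_1}\sum_jQ_{ij}(a'_i-a_j)^2+\varrho N[a]\lesssim\Sigma_1+\varrho N[x].$$

Take $y=(a+a')/2$. Since $2(y_i-y_j)=(a'_i-a_j)-(a'_j-a_i)$, we have $L_Q[y]\lesssim\Sigma_2$. Also $\|x-a'\|_{U_1}^2\lesssim\Sigma_1$, so $\|x-y\|_{U_1}^2\lesssim\mathcal F(x)$. For $j\in\mathcal C$, write
$$x_j-y_j=(x_j-x_i)+(x_i-y_i)+(y_i-y_j).$$
Squaring, and summing over $i\in U_1$ and $j\in\mathcal C$ with weights $Q_{ij}$, proves (13).

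*Step 3: sprinkling.* Each $i\in\mathcal C$ lies in an $A'$-connected set $T_i$ of $s$ vertices. We have three bounds.

- The squared difference between $x_i$ and the mean of $x$ on $T_i$ is at most $sL_{A',\mathcal C}[x]$.
- The squared mean of $x-Px$ on $T_i$ is $O(N[x]/s)$, by (8).
- On $T_i$, the vector $Px$ is within $s\sqrt{2\eta N[x]}$ of $(Px)_i$, by (4).

Consequently, for $i\sim j$ in $\mathcal C$,
$$(x_i-x_j)^2\lesssim sL_{A',\mathcal C}[x]+N[x]/s.$$
Apply (10) to the edges of $A''$ inside $\mathcal C$, given $A'$. W.h.p., for all $x$,
$$\mathcal F(x)\lesssim\delta^{-4}L_{A,\mathcal C}[x]+\delta^2N[x].\tag{14}$$

Given $u$, let $x$ minimize $L_Q[x]$ subject to $x=u$ on $\mathcal C$. The competitor $y+1_{\mathcal C}(x-y)$ and (13) show that $L_Q[x]\lesssim\mathcal F(x)$. By (12), $\|x\|^2\lesssim\|u\|^2+L_Q[x]$. Using (14) and absorbing the term $\delta^2N[x]$ gives
$$N[x]\lesssim\delta^{-4}L_{A,\mathcal G}[u]+\mu\|u\|^2.\tag{15}$$

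*Step 4: from $\mathcal C$ to $\mathcal G$.* Condition on $A'$ and on the edges of $A''$ with both ends outside $\mathcal C$. Each component of $A$ on $[n]\setminus\mathcal C$ of size at least $s$ splits into connected pieces with sizes in $[s,(\Delta+1)s]$. To see this, repeatedly remove from a rooted spanning tree a minimal descendant subtree of size at least $s$, and merge the remainder with the last piece.

By (12), a given piece has no $A''$-edge to $\mathcal C$ with probability at most $e^{-t\alpha s}$. Any smaller component that lies in $\mathcal G$ must also be adjacent to $\mathcal C$. So w.h.p. $\mathcal G\setminus\mathcal C$ splits into connected pieces of size $O(\delta^{-4})$, each adjacent to $\mathcal C$.

Let $\tilde u=u$ on $\mathcal G$, and on each other component let $\tilde u$ be the mean of $x$. Since $u-x$ vanishes on $\mathcal C$, Cauchy–Schwarz along paths in each piece and each small component gives
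$$\|\tilde u-x\|^2\lesssim\delta^{-8}\big(L_{A,\mathcal G}[u]+L_A[x]\big).$$
Now use $L_A[x]\lesssim N[x]/\delta$ and (15). ∎

For $W$ as in Theorem 3 or 4, define
$$J=\epsilon(L_W+\epsilon I)^{-1},\qquad S=L_WJ=\epsilon(I-J),\qquad\bar S=\mathbb ES.$$
The matrix $J$ is symmetric and stochastic. Its entry $J_{kl}$ is the probability that the walk from $k$, with jump rates $W$ and killing rate $\epsilon$, dies at $l$. We have $0\preceq S\preceq\epsilon I$, and
$$S[v]=\min_u\big\{L_W[u]+\epsilon\|u-v\|^2\big\},\quad\text{attained at }u=Jv.\tag{16}$$
After one smoothing step, $S$ concentrates.

**Lemma 2.** *W.h.p., $|S[Pv]-\bar S[Pv]|\le\varrho N[v]$ for all $v$.*

*Proof.* Let $X=N^{-1/2}P^\top SPN^{-1/2}$ and $y_e=N^{-1/2}P^\top Jb_e$, using pseudoinverses if $\mu=0$. Suppose that $W_e$ changes by $z$, and that $J$ then changes to $J'$. By the Sherman–Morrison formula, $X$ changes by
$$\frac{z\,y_ey_e^\top}{1+zJ[b_e]/\epsilon}=z\big(1-zJ'[b_e]/\epsilon\big)\,y_ey_e^\top.$$
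The scalar is $O(1/\epsilon)$. Under resampling it is nonzero with probability at most $A_e+Q_e$. Thus
$$V\preceq C\epsilon^{-2}\max_e\|y_e\|^2\sum_e(A_e+Q_e)y_ey_e^\top.$$

We have $Jb_e=b_e-\epsilon^{-1}\sum_fW_f(b_f^\top Jb_e)b_f$. Since $\|Jb_e\|_1\le2$, we also have $\sum_fW_f|b_f^\top Jb_e|\lesssim\Delta$. Applying (4) to each term gives $\|y_e\|^2\lesssim\eta\Theta^2/\epsilon^2$.

By (16) and (8), $\|JPv-Pv\|^2\lesssim\Theta N[v]/\epsilon$. Therefore
$$\sum_e(A_e+Q_e)(b_e^\top JPv)^2\le2\Theta N[JPv]\lesssim\Theta^2N[v]/\epsilon.$$
Hence $\|V\|\lesssim\eta\epsilon^{-5}\Theta^4$, and (11) applies. ∎

The vertex weights average out in a similar way.

**Lemma 3.** *Let $M$ be diagonal with $|M_i|\lesssim1+\deg_i$. Suppose $M_i$ is a function of the weights at $i$ when $i\in\mathcal G$, and of the component of $i$ otherwise. Then w.h.p., for all $v$,*
$$|(M-\mathbb EM)[v]|\lesssim\delta\|v\|^2+\delta^{-3}L_Q[v].$$

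*Proof.* Let $X=P^\top MP=\sum_iM_iP_iP_i^\top$, where $P_i^\top$ is row $i$ of $P$. Note that $\|P_i\|^2\le\eta$.

Let $I_e$ consist of the ends of $e$, together with those of their components in $A-e$ that have fewer than $s$ vertices. Then $|I_e|\le2s$, and changing $W_e$ affects $M_i$ only for $i\in I_e$. Operator convexity of the square gives
$$V\preceq Cs\eta\Theta^2\sum_iP_iP_i^\top\sum_{e:\,i\in I_e}\big(A_e+(1-A_e)Q_e\big).$$
In the inner sum, the absent pairs all touch one set of at most $s$ vertices, so they contribute $O(s)$. A present edge meets $i$, or lies in the component of $i$ if $i\notin\mathcal G$, or lies in a fixed $s$-vertex subtree through $i$ if $i\in\mathcal G$. Present edges therefore contribute at most $\Delta+s^2$.

Since $P^\top P\preceq CI$, (11) gives $\|X-\mathbb EX\|\le\varrho$ w.h.p. Replacing $Pv$ by $v$ costs $O(\delta^{-1}\|v\|\,\|v-Pv\|)$, and (8) finishes the proof. ∎

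Let $T_c$ denote the Poisson($c$) Galton–Watson tree.

**Lemma 4.** *Assume (C2). Consider an adaptive exploration from at most three distinct roots in $\{i\}\cup\{j:j\sim i\}$. Suppose it makes at most $\ell$ queries, each revealing the edges at a vertex already seen. Then it can be coupled with the same exploration of independent copies of $T_{c_i}$, with failure probability $O(\ell^2\eta)$.*

*If $c_->1$, then*
$$\mathbb E[\deg_i1_{i\in\mathcal G}]=c_i(1-q(c_i)^2)+O(\delta),\tag{17}$$
*and w.h.p. $\hat c_i=c_i+O(\delta)$ for all $i\in\mathcal G$.*

*Proof.* Suppose that $n_0$ vertices have been seen when $k$ is queried. An edge from $k$ to a seen but unqueried vertex has probability at most $n_0\eta$. By (C2) and Le Cam's inequality, the number of new neighbors of $k$ is within $O((\ell+n_0)\eta)$ of Poisson($c_i$) in total variation. Since $\mathbb En_0=O(\ell)$, summing over the queries gives the coupling.

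To prove (17), use $s$ queries and Cauchy–Schwarz. The root degree of $T_c$ has expectation $c(1-q^2)$ on the event of survival. Also $\mathbb P(s\le|T_c|<\infty)\lesssim1/s$, because $T_c$ conditioned to be finite is subcritical.

Finally, consider the search defining $\hat c_i$. Until $s^2$ vertices have been seen, each count is conditionally a sum of independent Bernoulli variables with mean $c_i+O(s^2\eta)$. If the search dies or reaches that cap, continue the sequence with independent Poisson($c_i$) counts. By the Chernoff bound, the first $s$ counts sum to $sc_i+O(\sqrt{s\log n})$ with probability at least $1-n^{-3}$. On this event the cap is not reached. Since $\log n\le\delta^2s$, a union bound finishes the proof. ∎

We now compute the conductivity on the tree, using standard facts about networks [25]. Give the edges of $T_c$ unit conductance. Join each vertex to a ground by conductance $\epsilon'>0$, and wire infinity to the ground. Let $r$ be the resistance from the root to the ground. Then $\epsilon'r$ is the probability that the walk from the root, killed at rate $\epsilon'$, dies at the root.

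**Lemma 5.** *If $r'$ is an independent copy of $r$ and $\epsilon'\le1$, then*
$$\mathbb E\frac1{1+r+r'}=\sigma(c)+O(\sqrt{\epsilon'}).$$

*Proof.* The series and parallel laws give $1/r=\epsilon'+\sum_k1/(1+r_k)$, where the sum is over the children of the root. Multiply by $r$ and take expectations. The Mecke formula for Poisson sums, followed by symmetry, gives
$$1-\mathbb E[\epsilon'r]=c\,\mathbb E\frac r{1+r+r'}=\frac c2\Big(1-\mathbb E\frac1{1+r+r'}\Big).$$

Shorting the tree gives $\epsilon'r\ge1/|T_c|$. Spreading a unit flow equally over a rooted subtree with $\ell$ vertices gives $\epsilon'r\le\epsilon'\ell+1/\ell$. Taking $\ell=\min(|T_c|,\lceil\epsilon'^{-1/2}\rceil)$ shows that $\epsilon'r=1/|T_c|+O(\sqrt{\epsilon'})$.

The generating function of $|T_c|$ satisfies $f(z)=ze^{c(f(z)-1)}$. Hence
$$\mathbb E\frac1{|T_c|}=\int_0^1f(z)\frac{dz}z=\int_0^q(1-cf)\,df=q-\frac{cq^2}2.$$
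Substitution gives (2). ∎

In the setting of Theorem 3, the forms $L_*$ and $L_Q$ are comparable up to constants. Let $\Pi$ be the spectral projection of $L_*$ onto $[0,\epsilon^2]$.

**Lemma 6.** *In the setting of Theorem 3, for every $x$ and every $g$ in the range of $\Pi$,*
$$|x^\top(\bar S-L_*)g|\lesssim\big(\epsilon\,L_Q[x]\,L_*[g]\big)^{1/2}.$$
*In particular, $\bar S[g]\le(1+C\sqrt\epsilon)L_*[g]$.*

*Proof.* Define
$$\phi_e=\frac{1-A_e}{(1-Q_e)(1+w_eJ[b_e]/\epsilon)}\in[0,2].$$

Fix $i$ and distinct $j,k\sim i$. Let $r,r',r''$ be independent tree resistances with $c=c_i$ and $\epsilon'=\epsilon/w(c_i)$. We claim that there is a coupling with
$$\mathbb E\Big|\phi_{ij}-\frac1{1+r+r'}\Big|+\mathbb E\Big|\phi_{ik}-\frac1{1+r+r''}\Big|\le\varrho.\tag{18}$$

Let $\ell=\lceil\eta^{-1/5}\rceil$. Estimate the entries of $J$ on $\{i,j,k\}$ by running $\ell$ independent killed walks from each root, cutting each off after $\ell$ jumps. The sampling error has mean at most $\ell^{-1/2}$. A walk is cut off with probability $O(\mathbb E\Delta/(\epsilon\ell))$.

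Run the same experiment on three independent trees with constant edge weight $w(c_i)$. The weights met in the graph are $w(c_i)(1+O(\ell\eta))$. By Lemma 4, the two experiments can be made to agree except with probability $O(\ell^4\eta)$. This also bounds the cutoff probability on the trees. Thus the $3\times3$ block of $J$ is within expected distance $\varrho$ of $\epsilon'\operatorname{diag}(r,r',r'')$. Since $Q_e\le\eta$, this proves (18).

By (18) and Lemma 5,
$$\mathbb E\phi_e=\sigma_e+O(\sqrt\epsilon),\qquad\mathbb E[\phi_{ij}\phi_{ik}]=\beta_i+O(\varrho),\tag{19}$$
where $\beta_i\in[0,1]$ does not depend on the distinct neighbors $j$ and $k$.

Adding an absent edge $e$ divides $b_e^\top J$ by $1+w_eJ[b_e]/\epsilon$. So $\mathbb E[A_eb_e^\top Jx]=Q_e\,\mathbb E[\phi_eb_e^\top Jx]$. Put $\chi=Jx-x$. Since $x^\top Sg=(Jx)^\top L_Wg$, we obtain
$$x^\top\bar Sg=\sum_eQ_ew_e\,\mathbb E\phi_e\,(b_e^\top x)(b_e^\top g)+\mathbb E[\chi^\top F],$$
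where
$$F_i=\sum_jQ_{ij}w_{ij}\phi_{ij}(g_i-g_j).$$
By (19), the sum over $e$ equals $x^\top L_*g$ up to the claimed error.

For the last term, expand $\mathbb EF_i^2$ using (19). The diagonal terms are controlled by $Q_{ij}\le\eta$, and we get
$$\mathbb EF_i^2\le\beta_i\Big(\sum_jQ_{ij}w_{ij}(g_i-g_j)\Big)^2+\varrho\sum_jQ_{ij}(g_i-g_j)^2.$$
Since $\sigma_{ij}=\sigma(c_i)+O(\eta)$ and $\sigma(c_i)\gtrsim1$, it follows that
$$\mathbb E\|F\|^2\lesssim\|L_*g\|^2+\varrho L_Q[g]\lesssim\epsilon^2L_*[g].$$
By (16), $\mathbb E\|\chi\|^2\lesssim L_Q[x]/\epsilon$. Cauchy–Schwarz completes the proof. ∎

The next lemma is deterministic. It converts energy comparisons into (5) and (6).

**Lemma 7.** *Let $(L,M)$ and $(\bar L,\bar M)$ be pencils on $\mathcal G$ and $[n]$, with $L,\bar L\succeq0$ and $M,\bar M\succ0$. Suppose that $L$ annihilates constants, that $\ker\bar L$ consists of the constants, and that $\mu\le\eta$. Put $\mathcal E=L+\mu M$, $\bar{\mathcal E}=\bar L+\mu\bar M$ and $\theta=\delta^{-45}$. Assume the following.*

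- *(a) There is a linear map $u\mapsto v$ with $\bar L[v]\le L[u]+C\delta\mathcal E[u]$ and $M[u-v]\lesssim\theta\mathcal E[u]$.*
- *(b) There is a linear map $v\mapsto u$ with $L[u]\le\bar L[v]+C\delta\bar{\mathcal E}[v]$ and $M[u-v]\lesssim\theta\bar{\mathcal E}[v]$.*
- *(c) For all $v$, $|M[v]-\bar M[v]|\lesssim\delta\bar M[v]+\theta\bar L[v]$.*

*Then $(L,M)$ tracks $(\bar L,\bar M)$.*

*Proof.* We have $\theta\eta\le\delta^2$. On vectors with Rayleigh quotient at most $4\eta$, both maps therefore preserve the mass norm up to a factor $1+O(\delta)$, by (c). Applying the min–max principle in both directions gives (5).

For (6), put $\tau=\lambda_d+\mu\le2\eta$, and let $\varphi=\varphi_k$ with $1\le k\le d$. Consider
$$f(u)=L[u]+\tau M[u-\varphi],\qquad\bar f(v)=\bar L[v]+\tau\bar M[v-\varphi].$$
With $a_j=\hat\varphi_j^\top M\varphi$, their minimizers are
$$u^*=\sum_j\frac{\tau a_j}{\tau+\hat\lambda_j}\hat\varphi_j,\qquad v^*=\frac\tau{\tau+\lambda_k}\varphi.$$
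Both have mass $O(1)$, and $\mathcal E[u^*]$ and $\bar{\mathcal E}[v^*]$ are $O(\tau)$.

By (a) and (c), $\min\bar f\le\min f+C\delta\tau$. By (b) and (c), the image $u$ of $v^*$ satisfies $f(u)\le\min\bar f+C\delta\tau$ and $M[u-v^*]\lesssim\delta^2$. Since $f(u)-f(u^*)\ge\tau M[u-u^*]$, we conclude that
$$M[u^*-v^*]=\sum_ja_j^2\Big(\frac\tau{\tau+\hat\lambda_j}-\frac\tau{\tau+\lambda_k}\Big)^2\lesssim\delta.\tag{20}$$

By (c), $\Phi^\top M\Phi=I+O(\delta)$ in operator norm, and $a_0=O(\delta)$. So (6) is trivial unless $\gamma_d\ge\sqrt\delta$. In that case (5) gives $\hat\lambda_{d+1}\ge\lambda_d+\gamma_d\tau/2$. The difference in (20) then has absolute value at least $\gamma_d/10$ for every $j>d$.

Put $H=\hat\Phi^\top M\Phi$ and $R=M^{1/2}(\Phi-\hat\Phi H)$. We have shown that $\|R\|_F^2\lesssim d\delta/\gamma_d^2$. Also $H^\top H=\Phi^\top M\Phi-R^\top R$. The orthogonal polar factor $O$ of $H$ therefore satisfies
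$$\|H-O\|_F^2\le\operatorname{tr}|H^\top H-I|\lesssim d\delta/\gamma_d^2,$$
which gives (6). ∎

**Proof of Theorems 3 and 4.** Let $L=L_{W,\mathcal G}$. Let $M$ be the mass matrix of the theorem, set to zero off $\mathcal G$, and let $(\bar L,\bar M)$ be the claimed limit. W.h.p. $1\lesssim M_i\lesssim1/\delta$ on $\mathcal G$. In both theorems $\bar L[v]\gtrsim\epsilon L_Q[v]$ and $\bar M_i\asymp1$; for Theorem 4 the latter uses Lemma 1. Condition (c) now follows from Lemma 3, together with (17) in the case of Theorem 3.

We record two estimates. First, given $u$, Lemma 1 provides $\tilde u$ with $L_W[\tilde u]=L[u]$ and $N[\tilde u]\lesssim\delta^{-13}\mathcal E[u]$. Use $\tilde u$ as a competitor in (16). By Lemma 2 and (8),
$$\bar S[P\tilde u]\le L[u]+C\epsilon N[\tilde u]\le L[u]+C\delta^2\mathcal E[u].\tag{21}$$
Second, for any $g$, Lemma 2 and (16) give
$$L[JPg]+\epsilon\|JPg-Pg\|^2\le\bar S[Pg]+\varrho N[g].\tag{22}$$

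*Theorem 4.* The map $u\mapsto\tilde u$ satisfies (a), by (21). The map $v\mapsto JPv$ satisfies (b), by (22) and (8).

*Theorem 3.* For (a), put $x=P\tilde u$ and $v=\Pi x$. Lemma 6 is a deterministic inequality, so it applies to these vectors:
$$L_*[v]=x^\top L_*v\le\bar S[x]^{1/2}\bar S[v]^{1/2}+C\delta\,\mathcal E[u]^{1/2}L_*[v]^{1/2}.$$
Combining this with (21) and $\bar S[v]\le(1+C\sqrt\epsilon)L_*[v]$ yields $L_*[v]\le L[u]+C\delta\mathcal E[u]$. Moreover,
$$M[u-v]\lesssim\delta^{-1}\big(\|\tilde u-x\|^2+\epsilon^{-2}L_*[x]\big)\lesssim\delta^{-44}\mathcal E[u].$$

For (b), put $g=\Pi v$ and $u=JPg$. Since $\bar S\preceq\epsilon I$,
$$\bar S[Pg]^{1/2}\le\bar S[g]^{1/2}+\sqrt\epsilon\,\|g-Pg\|\le(1+C\sqrt\epsilon)L_*[v]^{1/2}.$$
Together with (22), (8) and $\|v-g\|^2\le\epsilon^{-2}L_*[v]$, this gives (b).

Lemma 7 now yields both theorems. ∎

**Proof of Theorem 2.** For part 1, Theorem 1 shows that $\mathcal G$ contributes $o(1)$ to the risk. By Lemma 4, $\mathbb P(i\notin\mathcal G)=q(c)+o(1)$ uniformly in $i$. Lemma 3 with $M_i=c_i1_{i\notin\mathcal G}$ then shows that the other vertices contribute $q(c)+o(1)$.

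For part 2, Bernoulli noise means that $Y=A$. Fix $\ell$. For each rooted tree $T$ with at most $\ell$ vertices, let $I_T$ be the set of vertices whose rooted component is isomorphic to $T$. Let $I$ be the union of these sets. Apply Lemma 3 to the indicator of $I_T$, on the span of $\varphi_0,\dots,\varphi_d$, and use Lemma 4. By polarization, w.h.p.
$$|I_T|\asymp n,\qquad\sum_{i\in I_T}\varphi_k(i)=o(\sqrt n)\quad(1\le k\le d),$$
and
$$\frac cd\|\Phi_I\|_F^2=\mathbb P(|T_c|\le\ell)+o(1),$$
where the subscript $I$ selects rows.

Condition on such an $A$. Let $\pi$ be a uniform automorphism of the forest on $I$, fixing all other vertices, and independent of the estimate $Z$. By equivariance, permuting the rows of $Z$ by $\pi$ leaves its law unchanged.

Fix $1\le k\le d$, and set $\Sigma_{ij}=\mathbb E_\pi[\varphi_k(\pi i)\varphi_k(\pi j)]$ for $i,j\in I$. If $i$ and $j$ lie in one component, then $\Sigma_{ij}=O(1/n)$ by Cauchy–Schwarz. Otherwise $(\pi i,\pi j)$ is uniform over the pairs in some $I_T\times I_{T'}$ that lie in different components. There are $\asymp n^2$ such pairs, so
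$$|\Sigma_{ij}|\lesssim n^{-2}\Big(\Big|\sum_{I_T}\varphi_k\Big|\,\Big|\sum_{I_{T'}}\varphi_k\Big|+\ell\|\varphi_k\|^2\Big)=o(1/n).$$
The absolute row sums of $\Sigma$ are thus $o(1)$, and so $\|\Sigma\|=o(1)$.

By Markov's inequality, the permuted estimate satisfies $\|Z_I^\top\Phi_I\|_F=o_{\mathbb P}(1)\|Z_I\|_F$. Uniformly in $O$, therefore,
$$\|Z_IO-\Phi_I\|_F^2\ge\|\Phi_I\|_F^2+\|Z_I\|_F^2-o_{\mathbb P}(1)\|Z_I\|_F\ge\|\Phi_I\|_F^2-o_{\mathbb P}(1).$$
Hence $\mathcal R(Z)\ge\mathbb P(|T_c|\le\ell)-o_{\mathbb P}(1)$. Letting $\ell\to\infty$ completes the proof. ∎
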